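\documentclass[10pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\id}{\mathbf{1}}
\newcommand{\spc}{\mathrm{sp}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\lmax}{\lambda_{\rm max}}
\newcommand{\lmin}{\lambda_{\rm min}}

\begin{document}

\title[Extreme singular values by completing a square]
{Extreme singular values of centered semicircular operators
by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $x$ be a centered semicircular operator with rectangular matrix
coefficients, and let $b$ be a self-adjoint matrix. Parmaks\i z and van
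Handel found variational formulas for both spectral edges of
$xx^*+b\otimes\id$, which they derived from two theorems of Lehner by
linearizing each edge separately. We give a short, self-contained proof of
their theorem in full. On the Fock space, the difference between the
variational expression and the operator factors as $K^*D^{-1}K$, where $D$
is positive for the upper edge and negative for the lower edge. A
commutator computation shows that the resulting bounds are sharp.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Consider a centered Gaussian random matrix $X=\sum_{i=1}^n a_ig_i$, with
coefficients $a_i\in\C^{d\times m}$ and independent standard Gaussians
$g_i$. Its free model is the operator
\begin{equation}
\label{eq:x}
	x=\sum_{i=1}^n a_i\otimes s_i,
\end{equation}
in which a free semicircular family $s_1,\ldots,s_n$ takes the place of
the Gaussians. By the theory of intrinsic freeness \cite{BBV23,BCSV24},
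the singular values of $X$ are described by those of $x$ for a wide class
of coefficients. One therefore wants to compute the edges
$\lmax(y)=\sup\spc(y)$ and $\lmin(y)=\inf\spc(y)$ of the spectrum of
\begin{equation}
\label{eq:y}
	y=xx^*+b\otimes\id,\qquad b\in\C^{d\times d}_{\rm s.a.}.
\end{equation}
For $b=0$, these are the squares of the extreme singular values of $x$.

The prototype of such a computation is the formula of Lehner \cite{Leh99},
\begin{equation}
\label{eq:lehner}
	\lmax(a_0\otimes\id+x)=
	\inf_{z>0}\lmax\Bigg(a_0+z^{-1}+\sum_{i=1}^n a_iza_i\Bigg),
\end{equation}
which holds when $a_0,\ldots,a_n$ are self-adjoint. Parmaks\i z and van
Handel \cite{PvH25} discovered analogous formulas for both edges of $y$.
They linearize the upper edge and apply \eqref{eq:lehner}. For the lower
edge, they use another linearization and a more general theorem of Lehner.
In each case a sequence of Schur complements brings the enlarged
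optimization problem back to dimension $d$.

This note proves their theorem directly. One identity replaces both
linearizations, both theorems of Lehner, and the reductions that follow
them. The only fact from free probability that we use is the realization
of a semicircular family on the Fock space.

\subsection{Main result}

From now on, $d,m,n\in\mathbb{N}$, $a_1,\ldots,a_n\in\C^{d\times m}$ and
$b\in\C^{d\times d}_{\rm s.a.}$ are arbitrary. For $w\in\C^{m\times m}$
and $z\in\C^{d\times d}$, put
$$
	\Phi(w)=\sum_{i=1}^n a_iwa_i^*,\qquad
	\Psi(z)=\sum_{i=1}^n a_i^*za_i,
$$
and, whenever the two inverses exist,
$$
	h(z)=b+z^{-1}+\Phi\big((\id-\Psi(z))^{-1}\big).
$$
In particular, $h$ is defined on the sets
$$
	\Z_+=\{z\in\C^{d\times d}_{\rm s.a.}:z>0,\ \Psi(z)<\id\},
	\qquad
	\Z_-=\{z\in\C^{d\times d}_{\rm s.a.}:z<0\},
$$
because $\id-\Psi(z)>0$ on each of them. We will prove the following
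result, which is \cite[Theorem~1.2]{PvH25}.

\begin{thm}[Parmaks\i z--van Handel]
\label{thm:main}
The operator $y$ given by \eqref{eq:x}--\eqref{eq:y} satisfies
$$
	\lmax(y)=\inf_{z\in\Z_+}\lmax(h(z)),\qquad
	\lmin(y)=\sup_{z\in\Z_-}\lmin(h(z)).
$$
Both formulas remain true under the additional constraint
$h(z)\in\mathbb{R}\id$.
\end{thm}

The proof rests on the following observation. Write $x=u+v$, where $u$ and
$v$ are the creation and annihilation parts of $x$ on the Fock space. Then
for $z\in\Z_+\cup\Z_-$,
\begin{equation}
\label{eq:square}
	h(z)\otimes\id-y=(D-uv^*)^*D^{-1}(D-uv^*),\qquad
	D=z^{-1}\otimes\id-uu^*.
\end{equation}
The operator $D$ is positive on $\Z_+$ and negative on $\Z_-$. Thus
$h(z)\otimes\id$ lies above $y$ in the first case and below $y$ in the
second. These bounds are sharp because the matrix Cauchy transform of $y$
solves $h(z)=\lambda\id$ for every $\lambda$ outside the spectrum.

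\subsection{Related work}

Estimating a free operator through its creation and annihilation parts is
a classical method; see Haagerup and Pisier \cite{HP93} and Lehner
\cite{Leh99}. For self-adjoint coefficients one has $v=u^*$, and the upper
bound in \eqref{eq:lehner} is the familiar inequality
$u+u^*\le z^{-1}+u^*zu$. A direct Fock space proof of \eqref{eq:lehner} was
recently given by Kathuria \cite[Appendix~E]{Kat26}, and one of its upper
bound by Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang
\cite[\S4]{BKNPW26}. These arguments concern operators that are linear in
the $s_i$. What we contribute is the quadratic identity \eqref{eq:square}.
It also reaches the smallest singular value, which is not an outer edge of
the self-adjoint dilation of $x$.

The sharpness argument follows earlier work. Van Handel observed in a
footnote to \cite[Theorem~4.5]{vH25} that the Cauchy transform yields one
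inequality in \eqref{eq:lehner}. The equations \eqref{eq:dyson} below, and
their use to produce nearly optimal $z$, are from \cite[\S5]{PvH25}, where
they are obtained by moment recursions and analytic continuation. We
instead apply free integration by parts to the resolvent itself, using the
commutation relation that underlies Voiculescu's dual systems
\cite{Voi98}.

Related edge formulas for block Wishart matrices were proved by Montanari
and Saeed \cite{MS26} and by Krzakala, Mergny and Piccolo
\cite[Proposition~B.1]{KMP26}. Stojnic \cite{Sto26} derived one-sided
bounds for rectangular Gaussian Kronecker models by Gaussian comparison.
We know of no earlier proof of the whole of Theorem~\ref{thm:main} other
than that of \cite{PvH25}.

\subsection{Organization of this note}

The Fock space and the integration by parts formula are set up in
\S\ref{sec:prelim}. We prove \eqref{eq:square} in \S\ref{sec:edges}. In
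\S\ref{sec:cauchy}, we derive the equation for the Cauchy transform and
deduce Theorem~\ref{thm:main}.

\section{Preliminaries}
\label{sec:prelim}

All operators below are bounded. We write $T>0$ if $T\ge\varepsilon\id$
for some $\varepsilon>0$, and $T<0$ if $-T>0$.

\subsection{The Fock space}

Let $\F$ be the Hilbert space with an orthonormal basis $(e_\alpha)$
indexed by the finite words in the letters $1,\ldots,n$. The empty word
gives the vacuum vector $\Omega$, and $p$ denotes the orthogonal
projection onto $\C\Omega$. The left and right creation operators are
$$
	l_ie_\alpha=e_{i\alpha},\qquad r_ie_\alpha=e_{\alpha i}.
$$
The operators $s_i=l_i+l_i^*$ form a free semicircular family in the
vacuum state. We may work with this family, as the spectrum of $y$ is the
same in every $C^*$-probability space with a faithful trace; see
\cite[Lectures 4 and 7]{NS06}.

To lighten the notation, we identify a matrix $a$ with $a\otimes\id$, and
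an operator $t$ on $\F$ with $\id\otimes t$. Then $x=u+v$, where
$$
	u=\sum_{i=1}^n a_il_i,\qquad v=\sum_{i=1}^n a_il_i^*.
$$
Since $l_i^*l_j=\delta_{ij}\id$, all $z\in\C^{d\times d}$ and
$w\in\C^{m\times m}$ satisfy
\begin{equation}
\label{eq:uv}
	u^*zu=\Psi(z),\qquad vwv^*=\Phi(w).
\end{equation}

\subsection{Integration by parts}

Let $V:\C^k\to\C^k\otimes\F$ be the isometry $V\xi=\xi\otimes\Omega$; we
use the same letter for every $k$. For
$T:\C^k\otimes\F\to\C^{k'}\otimes\F$, define
$$
	\E[T]=V^*TV\in\C^{k'\times k},\qquad
	\partial_iT=r_i^*T-Tr_i^*.
$$
The map $\E$ fixes matrices and preserves operator inequalities. It also
satisfies $\E[aT]=a\,\E[T]$ for a matrix $a$ and, since $VV^*=p$,
\begin{equation}
\label{eq:split}
	\E[T\,ap\,T']=\E[T]\,a\,\E[T'].
\end{equation}
The commutator $\partial_i$ vanishes on matrices and obeys the product
rule $\partial_i(TT')=(\partial_iT)T'+T\,\partial_iT'$. The next lemma is
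standard.

\begin{lem}
\label{lem:ibp}
We have $\partial_ix=a_ip$ and $\partial_ix^*=a_i^*p$. Moreover,
$\E[s_iT]=\E[\partial_iT]$ for every $T$.
\end{lem}

\begin{proof}
As $r_i$ commutes with $l_j$, we have $\partial_il_j^*=0$. The operator
$r_i^*l_j-l_jr_i^*$ vanishes on $e_\alpha$ for every nonempty word
$\alpha$, and sends $\Omega$ to $\delta_{ij}\Omega$. Hence
$\partial_is_j=\delta_{ij}p$, which gives the first assertion. The second
follows from $s_iV=r_iV$ and $r_i^*V=0$, which give
$\E[s_iT]=\E[r_i^*T]$ and $\E[Tr_i^*]=0$.
\end{proof}

\section{The upper and lower edges}
\label{sec:edges}

In this section we complete the square, and so bound both edges at once.

\begin{prop}
\label{prop:square}
The identity \eqref{eq:square} holds for every $z\in\Z_+\cup\Z_-$, with
$D>0$ if $z\in\Z_+$ and $D<0$ if $z\in\Z_-$. Consequently,
$$
	y\le h(z)\quad\text{for }z\in\Z_+,\qquad\quad
	y\ge h(z)\quad\text{for }z\in\Z_-.
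$$
\end{prop}

\begin{proof}
Recall that $D=z^{-1}-uu^*$. If $z\in\Z_-$, then $D\le z^{-1}<0$. If
$z\in\Z_+$, then
$$
	\|z^{1/2}uu^*z^{1/2}\|=\|u^*zu\|=\|\Psi(z)\|<1
$$
by \eqref{eq:uv}, so $z^{1/2}Dz^{1/2}>0$ and thus $D>0$.

In either case $D$ is invertible. From $(\id-u^*zu)u^*=u^*zD$ we get
$(\id-u^*zu)(\id+u^*D^{-1}u)=\id$, that is, the usual inversion formula
$$
	(\id-\Psi(z))^{-1}=\id+u^*D^{-1}u.
$$
By \eqref{eq:uv}, it follows that
$$
	h(z)=b+z^{-1}+v(\id-\Psi(z))^{-1}v^*
	=b+D+uu^*+vv^*+vu^*D^{-1}uv^*.
$$
Subtracting $y=b+uu^*+vv^*+uv^*+vu^*$ leaves
$$
	h(z)-y=D-uv^*-vu^*+vu^*D^{-1}uv^*=(D-uv^*)^*D^{-1}(D-uv^*).
$$
The last expression is $\ge0$ when $D>0$, and $\le0$ when $D<0$.
\end{proof}

\section{The matrix Cauchy transform}
\label{sec:cauchy}

To see that Proposition~\ref{prop:square} is sharp, we evaluate $h$ at
$$
	G(\lambda)=\E[(\lambda-y)^{-1}].
$$
As in \cite[\S5]{PvH25}, we pair this matrix with
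$$
	H(\lambda)=\E[\id+x^*(\lambda-y)^{-1}x].
$$

\begin{prop}
\label{prop:cauchy}
If $\lambda\in\C\setminus\spc(y)$, then $G(\lambda)$ and $H(\lambda)$ are
invertible, and
$$
	\id-\Psi(G(\lambda))=H(\lambda)^{-1},\qquad
	h(G(\lambda))=\lambda\id.
$$
\end{prop}

\begin{proof}
Put $R=(\lambda-y)^{-1}$ and $S=\id+x^*Rx$, and abbreviate $G=\E[R]$ and
$H=\E[S]$. The product rule and Lemma~\ref{lem:ibp} give
$$
	\partial_iR=R(\partial_iy)R=R(a_ip\,x^*+x\,a_i^*p)R,
$$
and therefore
\begin{equation}
\label{eq:leibniz}
\begin{aligned}
	\partial_i(x^*R)&=S\,a_i^*p\,R+(x^*R)\,a_ip\,(x^*R),\\
	\partial_i(Rx)&=R\,a_ip\,S+(Rx)\,a_i^*p\,(Rx).
\end{aligned}
\end{equation}
The unitary $e_\alpha\mapsto(-1)^{|\alpha|}e_\alpha$, where $|\alpha|$ is
the length of $\alpha$, fixes $\Omega$. It anticommutes with $x$ and
$x^*$, so it commutes with $R$. Hence $\E[x^*R]=0$ and $\E[Rx]=0$.
Applying $\E$ to \eqref{eq:leibniz}, and using Lemma~\ref{lem:ibp} on the
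left and \eqref{eq:split} on the right, we find
$$
	\E[s_ix^*R]=Ha_i^*G,\qquad \E[s_iRx]=Ga_iH.
$$
Multiply these on the left by $a_i$ and $a_i^*$, respectively, and sum
over $i$. Since $xx^*R=(\lambda-b)R-\id$ and $x^*Rx=S-\id$, the result is
\begin{equation}
\label{eq:dyson}
	(\lambda-b)G-\id=\Phi(H)G,\qquad H-\id=\Psi(G)H.
\end{equation}
Thus $(\lambda-b-\Phi(H))G=\id$ and $(\id-\Psi(G))H=\id$. As $G$ and $H$
are square matrices, they are invertible, and
$h(G)=b+G^{-1}+\Phi(H)=\lambda\id$.
\end{proof}

The two propositions together give all the assertions of the theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\lambda>\lmax(y)$. Then $(\lambda-y)^{-1}>0$, so $G(\lambda)>0$ and
$H(\lambda)\ge\id$. Proposition~\ref{prop:cauchy} shows that
$\id-\Psi(G(\lambda))>0$, so $G(\lambda)\in\Z_+$, and that
$h(G(\lambda))=\lambda\id$. Combined with Proposition~\ref{prop:square},
this gives
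$$
	\lmax(y)\le\inf_{z\in\Z_+}\lmax(h(z))
	\le\inf_{\substack{z\in\Z_+\\ h(z)\in\mathbb{R}\id}}\lmax(h(z))
	\le\lambda.
$$
Now let $\mu<\lmin(y)$. Then $(\mu-y)^{-1}<0$, so $G(\mu)\in\Z_-$, and the
same two propositions give
$$
	\lmin(y)\ge\sup_{z\in\Z_-}\lmin(h(z))
	\ge\sup_{\substack{z\in\Z_-\\ h(z)\in\mathbb{R}\id}}\lmin(h(z))
	\ge\mu.
$$
Letting $\lambda\downarrow\lmax(y)$ and $\mu\uparrow\lmin(y)$ proves both
formulas, with and without the constraint $h(z)\in\mathbb{R}\id$.
\end{proof}

\end{document}
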